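\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfmu}{\bm{\mu}}
\newcommand{\pth}[1]{\left(#1\right)}
\newcommand{\leql}[1]{\overset{(#1)}{\leq}}
\newcommand{\ErRe}{Erd\H{o}s-R\'{e}nyi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Partial Recovery of \ErRe{} Graph Alignment via Witness Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cullina, Kiyavash, Mittal, and Poor showed that, under mild conditions, the $k$-core alignment estimator matches almost all vertices of two correlated \ErRe{} graphs without any error once the average degree of their intersection diverges.
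We give a short, self-contained proof of this theorem for its whole range of parameters.
From an incorrect alignment we greedily extract a set of edges whose probability is a plain product, and a union bound rules out all such sets.
The size of the correct alignment follows from a deterministic inequality between the $k$-core of a graph and its degrees.
The proof needs no cycle decomposition, no tail bound for a sum of dependent variables, and no prior result on cores of random graphs.
We also include a brief proof of the converse.
\end{abstract}

In graph alignment, one observes two noisy copies of a network whose vertex labels are unrelated and tries to determine which vertices correspond.
In sparse graphs some vertices carry too little information to be identified.
A natural goal is then to leave a vanishing fraction of the vertices unmatched and to be right about all of the others.

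Cullina, Kiyavash, Mittal, and Poor \cite{ckmp} found the threshold for this task in correlated \ErRe{} graphs.
Their estimator looks for a matching under which every matched vertex has at least $k$ edges common to the two graphs.
This paper gives a simpler proof that the estimator works.

\subsection{Related work}
The correlated \ErRe{} model is due to Pedarsani and Grossglauser \cite{pg}, and Cullina and Kiyavash located its exact recovery threshold for sparse graphs \cite{ck16,ck17}.
Recovery with some incorrect pairs allowed has been studied by Hall and Massouli\'e \cite{hm}, by Wu, Xu, and Yu \cite{wxy}, by Ding and Du \cite{dd}, and, for inhomogeneous graphs, by Vassaux \cite{vassaux}.
Mao, Wu, Xu, and Yu \cite{mwxy} and Cheng, Wang, and Ying \cite{cwy} match almost all vertices without error in polynomial time.
They need the edge correlation to exceed a positive constant, while the theorem of \cite{ckmp} allows it to vanish.

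The original analysis of the $k$-core alignment estimator \cite{ckmp} reduces the error event to a family of maximal matchings and, for each of them, bounds the upper tail of the total degree of the incorrect pairs.
That bound comes from a decomposition into paths and cycles and from transfer matrix estimates of a generating function.
The size of the output is taken from a theorem of {\L}uczak on cores of random graphs \cite{luczak}.

The simplest earlier analysis that we know, and the closest to ours, is that of Gaudio, R\'acz, and Sridhar \cite{grs}.
It was extended by R\'acz and Sridhar \cite[Lemmas A.3 and A.4]{rs} and by Yang and Chung \cite[Appendix B]{yc}.
It keeps the reduction of \cite{ckmp} and proves the tail bound differently.
The contribution of transposed vertices is treated as a separate random variable, the rest of the sum is split into three classes of independent terms, and exponential moment bounds for the pieces are combined.
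To bound the size of the core, these papers adapt the argument of {\L}uczak, which grows a set from the low-degree vertices and controls it through the sparsity of all small subgraphs.

From \cite{ckmp} we keep the idea of organizing a union bound by the number of incorrect pairs.
From \cite{grs} we keep the observation that each aligned edge depends on at most two others, so that independence costs a factor of three.
The difference is that we select independent edges \emph{after} the graphs have been drawn, from among the edges that are present.
All other edges can then be discarded, and no dependent sum is left to analyze.
Passing to a disjoint subfamily in this way is a classical device, used for example by Erd\H{o}s and Tetali \cite{et} and by Spencer \cite{spencer}.
In place of the argument of {\L}uczak we use convexity and the standard edge count for degenerate graphs \cite{lw}.

\section{Model}
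\subsection{Notation}
Both graphs have the vertex set $[n] = \{0,\ldots,n-1\}$.
A \emph{vertex pair} is a two-element subset of $[n]$.
For a graph $G$, we write $E(G)$ for its edge set, $\deg_G(v)$ for the degree of $v$, and $\delta(G)$ for its minimum degree, which is $\infty$ if $G$ has no vertices.
Random objects are set in boldface.

A \emph{matching} $\mu$ is an injective function from a set $\alpha(\mu) \subseteq [n]$ into $[n]$.
We identify it with the set of pairs $(u,\mu(u))$, which gives meaning to $|\mu|$ and $\mu \subseteq \mu'$.
Functions act on sets elementwise, so $\mu(\{u,v\}) = \{\mu(u),\mu(v)\}$.

\subsection{Correlated graphs}
Let $p = (p_{00},p_{01},p_{10},p_{11})$ be a probability distribution on $\{0,1\}^2$, which may depend on $n$.
The planted alignment $\bfmu$ is a uniformly random bijection of $[n]$.
Given $\bfmu$, the graphs $\bfG_a$ and $\bfG_b$ are generated by making one independent draw from $p$ for each vertex pair $w$.
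Its first coordinate indicates whether $w \in E(\bfG_a)$, and its second whether $\bfmu(w) \in E(\bfG_b)$.
The edge densities of the two graphs are $p_{1*} = p_{10} + p_{11}$ and $p_{*1} = p_{01} + p_{11}$.
An estimator sees only $(\bfG_a,\bfG_b)$ and returns a matching.

\subsection{$k$-cores and $k$-core alignments}
The \emph{$k$-core} of a graph is its largest induced subgraph of minimum degree at least $k$.
It may be empty, and it contains every subgraph of minimum degree at least $k$.

\begin{definition}[\cite{ckmp}]
For a matching $\mu$, the \emph{aligned intersection} $G_a \wedge_\mu G_b$ is the graph on $\alpha(\mu)$ in which a vertex pair $w$ is an edge when $w \in E(G_a)$ and $\mu(w) \in E(G_b)$.
A \emph{$k$-core alignment} is a matching that is maximal under inclusion subject to $\delta(G_a \wedge_\mu G_b) \geq k$.
The \emph{$k$-core alignment estimator} $\hat{\bfmu}_k$ returns any $k$-core alignment of $\bfG_a$ and $\bfG_b$.
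\end{definition}

\subsection{Results}
The first statement below is the main theorem of \cite{ckmp}, with explicit values for $k$ and for the number of unmatched vertices.

\begin{theorem}[Achievability]
\label{thm:main}
Suppose that
\begin{align}
p_{11} &\geq \omega(1/n), \label{density}\\
p_{11} &\leq \frac{1}{8e^3}, \label{sparsity}\\
\frac{p_{01}p_{10}}{p_{00}p_{11}} + p_{01} + p_{10} &\leq n^{-\Omega(1)}, \label{correlation}
\end{align}
and take $k = 6\lceil np_{11}/24 \rceil + 1$.
With probability $1-o(1)$,
\[
\hat{\bfmu}_k \subseteq \bfmu
\qquad\text{and}\qquad
|\hat{\bfmu}_k| \geq n\pth{1 - e^{-np_{11}/7}} = n(1-o(1)).
\]
\end{theorem}

It is proved in Section~\ref{section:achievability}.
The hypotheses are exactly those of \cite[Theorem 1]{ckmp}, which asserts that some $k$ gives a correct matching of size $n(1-o(1))$.
The proof there takes $k = (1-o(1))np_{11}$ and bounds the unmatched fraction by the larger quantity $\exp(-(np_{11})^{1/4})$.

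The second statement is \cite[Theorem 2]{ckmp}.
It shows that \eqref{density} cannot be relaxed, and it is proved in Section~\ref{section:converse}.

\begin{theorem}[Converse]
\label{thm:converse}
Suppose that $p_{11} \leq \mathcal{O}(1/n)$ and $p_{01}p_{10} < p_{11}p_{00}$, and let $\epsilon(n) \leq o(n)$ be nonnegative integers.
Then every estimator $\hat{\bfmu}$ satisfies
\[
\Pr\big[\hat{\bfmu} \subseteq \bfmu \text{ and } |\hat{\bfmu}| \geq n - \epsilon(n)\big] = o(1).
\]
\end{theorem}

\subsection{Proof outline}
Let $k = 6r+1$.
If a matching with $d$ incorrect pairs has an aligned intersection of minimum degree at least $k$, then at least $3rd$ edges of $G_a$ are aligned with edges of $G_b$ that are not their true partners.
We can keep $rd$ of these coincidences so that no two involve the same draw from $p$ (Lemma~\ref{lemma:extract}).
The result is a witness of the error, and a direct count shows that witnesses are unlikely to occur (Lemma~\ref{lemma:count}).

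When no witness occurs, the estimator returns the planted alignment restricted to the $k$-core of the true intersection graph.
In any graph, the vertices outside the $k$-core have average degree at most $2(k-1)$.
For our $k$ this is about half of the typical degree, so there are few of them (Lemma~\ref{lemma:core}).

\section{Achievability}
\label{section:achievability}
Throughout this section we condition on $\bfmu$ and relabel $\bfG_b$ so that $\bfmu$ is the identity, $\id$.
This loses nothing, because our conclusions will hold for every $k$-core alignment.
After the relabeling, edge indicators at distinct vertex pairs are mutually independent, whichever of the two graphs each is taken from.

\subsection{Witnesses}
Let $r$ be a positive integer.
A function $f$ \emph{moves} $u$ if $f(u) \neq u$.

\begin{definition}
A \emph{witness of order $d \geq 1$} consists of a function $f : [n] \to [n]$ that moves exactly $d$ vertices and a set $F$ of $rd$ vertex pairs, each containing a moved vertex, such that the $2rd$ sets $w$ and $f(w)$, for $w \in F$, are distinct vertex pairs.
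The witness \emph{occurs} in $(G_a,G_b)$ if $F \subseteq E(G_a)$ and $f(F) \subseteq E(G_b)$.
\end{definition}

The function $f$ does not have to be injective.

\begin{lemma}
\label{lemma:extract}
If a matching $\mu \not\subseteq \id$ satisfies $\delta(G_a \wedge_\mu G_b) \geq 6r+1$, then some witness occurs in $(G_a,G_b)$.
\end{lemma}
\begin{proof}
Extend $\mu$ to a function $f$ by fixing each vertex outside $\alpha(\mu)$, and let $d \geq 1$ be the number of moved vertices.
A moved vertex $u$ has at least $6r$ neighbors $v \neq \mu(u)$ in $G_a \wedge_\mu G_b$.
Let $L$ be the set of all edges $\{u,v\}$ obtained in this way.
Each is obtained at most twice, so $|L| \geq 3rd$.
None is mapped to itself by $\mu$, because $\mu(u) \notin \{u,v\}$.

Starting from $F = \varnothing$, repeatedly transfer an edge $w$ from $L$ to $F$, and delete $\mu(w)$ and the preimage of $w$ under $\mu$ from $L$ if they are there.
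Since $\mu$ is injective, each step removes at most three edges from $L$, so we can make $rd$ steps.
Then $F \subseteq E(G_a)$ and $f(F) = \mu(F) \subseteq E(G_b)$ are disjoint sets of $rd$ edges each, so $(f,F)$ is a witness that occurs.
\end{proof}

\begin{lemma}
\label{lemma:count}
The probability that some witness occurs in $(\bfG_a,\bfG_b)$ is at most $\sum_{d \geq 1} (n^2\rho^r)^d$, where $\rho = e n p_{1*}p_{*1}/r$.
\end{lemma}
\begin{proof}
At most $n^{2d}$ functions move exactly $d$ vertices.
For each of them, at most $nd$ vertex pairs contain a moved vertex, which leaves at most $\binom{nd}{rd} \leq (en/r)^{rd}$ choices for $F$.
A witness prescribes edges at $2rd$ distinct vertex pairs, so it occurs with probability exactly $(p_{1*}p_{*1})^{rd}$.
Multiply these three quantities and sum over $d$.
\end{proof}

\subsection{The size of the $k$-core}

\begin{lemma}
\label{lemma:core}
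Let $k \geq 1$, let $G$ be a graph on $[n]$, and let $S$ be the set of vertices outside its $k$-core.
Then
\[
|S| \leq 4^{k-1} \sum_{v \in [n]} 2^{-\deg_G(v)}.
\]
\end{lemma}
\begin{proof}
Delete vertices of current degree less than $k$, one at a time, for as long as possible.
No vertex of the $k$-core is ever deleted and the final graph has minimum degree at least $k$, so the deleted set is $S$.
Every edge meeting $S$ disappears in this process, and each step removes at most $k-1$ edges.
Hence $\sum_{v \in S} \deg_G(v) \leq 2(k-1)|S|$.
Because $2^{-x}$ is convex and decreasing, it follows that $\sum_{v \in S} 2^{-\deg_G(v)} \geq 2^{-2(k-1)}|S|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r = \lceil np_{11}/24 \rceil$, so that $k = 6r+1$.
We have
\[
\rho \leq 24e\,\frac{p_{1*}p_{*1}}{p_{11}}
= 24e\pth{p_{11} + p_{01} + p_{10} + \frac{p_{01}p_{10}}{p_{11}}}
\leql{a} 24e\,p_{11} + n^{-\Omega(1)},
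\]
where $(a)$ follows from \eqref{correlation} and $p_{00} \leq 1$.
When $p_{11} \leq n^{-1/2}$, this gives $\rho \leq n^{-\Omega(1)}$, and $r \to \infty$ by \eqref{density}.
When $p_{11} > n^{-1/2}$, we have $r \geq \sqrt{n}/24$, and \eqref{sparsity} gives $\rho \leq 3e^{-2} + o(1) \leq 1/2$ for large $n$.
In both cases $n^2\rho^r \to 0$.

Let $\bfH = \bfG_a \wedge_{\id} \bfG_b$, and let $\bfS$ be the set of vertices outside its $k$-core.
By Lemmas~\ref{lemma:extract} and~\ref{lemma:count}, with probability $1-o(1)$ every matching $\mu$ with $\delta(\bfG_a \wedge_\mu \bfG_b) \geq k$ is a restriction of $\id$.
The aligned intersections of the restrictions of $\id$ are the induced subgraphs of $\bfH$.
On this event, therefore, the only $k$-core alignment is the restriction of $\id$ to $[n] \setminus \bfS$.

It remains to bound $|\bfS|$.
Each degree in $\bfH$ is binomial with parameters $n-1$ and $p_{11}$, so
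\[
\E|\bfS| \leql{b} 4^{6r}\, n \pth{1 - \frac{p_{11}}{2}}^{n-1} \leql{c} 2^{13}\, n \pth{\frac{2}{e}}^{np_{11}/2}.
\]
Here $(b)$ is Lemma~\ref{lemma:core}, and $(c)$ uses $6r \leq np_{11}/4 + 6$ and $(1-p_{11}/2)^{n-1} \leq 2e^{-np_{11}/2}$.
Since $(1 - \ln 2)/2 > 1/7$ and $np_{11} \to \infty$, Markov's inequality gives $|\bfS| \leq ne^{-np_{11}/7}$ with probability $1-o(1)$.
\end{proof}

\section{Converse}
\label{section:converse}
As in \cite{ckmp,ck17}, the obstacle to recovery is the set of isolated vertices of the true intersection graph; see also \cite[Lemma IV.2]{yc}.
The only change from \cite{ckmp} is that a pointwise bound on the posterior replaces the analysis of list estimators.
In this section $\bfmu$ is again uniformly random.

\begin{lemma}
\label{lemma:posterior}
Let $p_{01}p_{10} < p_{11}p_{00}$, and let $(G_a,G_b)$ be an outcome of positive probability.
If $\mu$ is a bijection and $G_a \wedge_\mu G_b$ has at least $j$ isolated vertices, then
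\[
\Pr[\bfmu = \mu \mid (\bfG_a,\bfG_b) = (G_a,G_b)] \leq \frac{1}{j!}.
\]
\end{lemma}
\begin{proof}
Let $G_a$ and $G_b$ have $m_a$ and $m_b$ edges.
A bijection whose aligned intersection has $m$ edges has posterior probability proportional to
\[
p_{11}^{m}\; p_{10}^{m_a - m}\; p_{01}^{m_b - m}\; p_{00}^{\binom{n}{2} - m_a - m_b + m},
\]
with $0^0 = 1$.
Increasing $m$ by one replaces a factor $p_{10}p_{01}$ by $p_{11}p_{00}$, so this expression is nondecreasing in $m$.
Fix $j$ isolated vertices of $G_a \wedge_\mu G_b$.
Each of the $j!$ bijections that agree with $\mu$ on all other vertices retains every edge of $G_a \wedge_\mu G_b$, and so is at least as probable as $\mu$.
Their posterior probabilities sum to at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\bfX$ be the number of isolated vertices of $\bfG_a \wedge_{\bfmu} \bfG_b$, whose edges appear independently with probability $p_{11}$.
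Then
\[
\E\bfX = n(1-p_{11})^{n-1} \geq \Omega(n),
\qquad
\E[\bfX(\bfX-1)] = n(n-1)(1-p_{11})^{2n-3} \leq \frac{(\E\bfX)^2}{1-p_{11}}.
\]
Thus the variance of $\bfX$ is $o((\E\bfX)^2)$.
With $j = \lceil \E\bfX/2 \rceil$, Chebyshev's inequality gives $\Pr[\bfX < j] = o(1)$.

Condition on the two graphs and on any independent randomness used by the estimator.
An output of size at least $n - \epsilon(n)$ is contained in at most $\epsilon(n)!$ bijections.
By Lemma~\ref{lemma:posterior}, each of these whose aligned intersection has at least $j$ isolated vertices has posterior probability at most $1/j!$.
Averaging over the conditioning,
\[
\Pr\big[\hat{\bfmu} \subseteq \bfmu \text{ and } |\hat{\bfmu}| \geq n - \epsilon(n)\big]
\leq \Pr[\bfX < j] + \frac{\epsilon(n)!}{j!}.
\]
For large $n$ we have $\epsilon(n) < j$, so the last term is at most $1/j = o(1)$.
\end{proof}

\end{document}
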